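\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{fed}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PrQ}{\operatorname{Pr}_Q}

\begin{document}

\title{Optimal randomized subgradient methods with a Polyak-type step for problems with many quasiconvex inequality constraints and a sharp minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent UDC 519.85

\begin{abstract}
We determine how many evaluations of individual functions a randomized first-order method needs for a problem given by $m$ Lipschitz quasiconvex functions and a known optimal value. A method with the Polyak step and adaptive sampling of constraints reaches accuracy $\eps$ after $O(m\eps^{-2/3}+\eps^{-2})$ evaluations, which is optimal. Even for convex functions, this order was known only up to logarithmic factors. We also find the exact order of complexity when the solution is unique and the minimum is sharp with condition number $\kappa$. For $2\le L\le c\kappa^2$, halving the distance to the solution $L$ times takes
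\[
\Theta\big(\kappa^2L+m^{3/4}\kappa L+m(\kappa L)^{2/3}\big)
\]
evaluations in the convex case. In the quasiconvex case the middle term becomes $m\kappa^{2/3}L\log^{-1/3}(2+m\kappa^{-4/3})$. Thus the usual restart bound is not optimal, and quasiconvex problems are strictly harder than convex ones.
\end{abstract}

\noindent\textbf{Keywords:} Polyak step, quasiconvex function, inequality constraints, sharp minimum, oracle complexity, lower bounds.

\section*{1. Introduction}

Subgradient schemes that switch between the objective and a violated constraint go back to B.\,T.~Polyak \cite{Pol67}. With the step of \cite{Pol69}, which uses the optimal value $f^*$, they converge linearly on problems with a sharp minimum. Puchinin, Korolkov, Stonyakin, Alkousa and Vyguzov \cite{Src} proved this for a quasiconvex objective and a weakly convex constraint, under the conditional sharp minimum of \cite{Lin,Abl}. Let $\kappa$ be the ratio of the Lipschitz constant to the sharpness parameter. Then $O(\kappa^2L)$ iterations of their method reduce the distance to the solution set by a factor of $2^L$. For a single function this order cannot be improved (see the discussion in \cite{WZ}).

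This count hides the number of constraints. If the problem is given by $m$ functions, an iteration may have to evaluate all of them, and the total is $O(m\kappa^2L)$. Remark~4 of \cite{Src} suggests stopping at the first violated constraint but does not estimate the saving. We study the question behind that remark: \emph{how many evaluations of individual functions are really needed?}

Sampling constraints uniformly at random \cite{Pol01,NN} gives the same worst-case guarantee $m\kappa^2L$. For convex functions without a sharp minimum much more is known. With the Lipschitz constant and the initial distance normalized to one, Carmon, Jambulapati, Jin and Sidford \cite{CJJS} proved the lower bound $\Omega(m\eps^{-2/3}+\eps^{-2})$ for minimizing the maximum of $m$ functions. Asi et al.\ \cite[Theorem~4]{Asi} improved the upper bound of \cite{CJJS} to
\begin{equation}\label{eq:asi}
O\Big(\big[m(\eps^{-1}\log m)^{2/3}+\eps^{-2}\big]\log^2\eps^{-1}\Big).
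\end{equation}
Both methods apply an accelerated proximal scheme to the softmax of the functions. This requires convexity, since the softmax of quasiconvex functions need not be quasiconvex. For quasiconvex functions, the dimension-free analyses known to us (for example \cite{HLY,Abl,Src}) lead to $m\eps^{-2}$. Under a sharp minimum, the standard approach is to restart a method at each scale \cite{RG,Abl}, which multiplies its cost by $L$.

We prove three results.
\begin{enumerate}
\item For quasiconvex functions, $O(m\eps^{-2/3}+\eps^{-2})$ evaluations suffice. The method uses neither smoothing nor momentum, and it removes all the logarithms from \eqref{eq:asi}. Under a sharp minimum it converges linearly at the cost $O(m\kappa^{2/3}+\kappa^2)$ per halving of the residual, and it does not need to know $\kappa$.

\item Suppose that the minimum is sharp and the solution is unique. If the sampling weights are kept between restarts, $L$ halvings of the distance cost less than $L$ times the price of one. Put $\Lambda=\log_2(2+m\kappa^{-4/3})$ and
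\begin{equation}\label{eq:Pi}
\Pi_{\rm c}=\frac{\kappa^2}{m}+\frac{\kappa}{m^{1/4}}+\Big(\frac{\kappa^2}{L}\Big)^{1/3},\qquad
\Pi_{\rm q}=\frac{\kappa^2}{m}+\Big(\frac{\kappa^2}{\Lambda}\Big)^{1/3}+\Big(\frac{\kappa^2}{L}\Big)^{1/3}.
\end{equation}
The cost is $O(mL(1+\Pi))$, with $\Pi=\Pi_{\rm c}$ for convex functions and $\Pi=\Pi_{\rm q}$ for quasiconvex ones.

\item The bound in item~1 for accuracy $\eps$ is optimal up to a constant factor. So are both bounds in item~2, whenever $\Pi$ exceeds an absolute constant.
\end{enumerate}
For example, let $m=\kappa^2$ and $L\ge\sqrt\kappa$. The guarantee of the switching scheme is $\kappa^4$ evaluations per halving. The optimal cost is of order $\kappa^{8/3}\log^{-1/3}\kappa$ for quasiconvex problems and $\kappa^{5/2}$ for convex ones.

Several ideas are borrowed. The basic step is Polyak's random method for inequalities \cite{Pol01}. Sampling violated constraints more often is due to Clarkson \cite{Cla}, and was applied to the maximal loss by Shalev-Shwartz and Wexler \cite{SW}. Inverse-power weights appear in \cite{AB,BSS}. The lower bound uses a geometrically decaying chain \cite{Nes}, a random rotation \cite{WS}, and the device of hiding each link in a random function \cite{CJJS}. To our knowledge, the normalization in Algorithm~\ref{alg:round}, the use of sharpness at many scales at once in Section~4, and the two-level chain of Section~5 are new.

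The rest of the paper has four main sections and a conclusion.

Section~2 fixes the problem, the oracle and the elementary steps.

Section~3 treats a prescribed accuracy $\eps$ and derives linear convergence, including the cases of inexact $f^*$ and weakly convex constraints.

Section~4 gives the faster method for a unique sharp minimum.

Section~5 proves the matching lower bounds.

\section*{2. Problem statement and preliminary facts}

We consider the problem
\begin{equation}\label{eq:prob}
f(x)\to\min,\qquad g_i(x)\le0\quad(i=1,\dots,m-1),\qquad x\in Q.
\end{equation}
The set $Q\subset\RR^n$ is closed and convex, $\PrQ$ is the projection onto it, and $\|\cdot\|$ is the Euclidean norm. All the functions are quasiconvex (their sublevel sets are convex) and $M$-Lipschitz on $\RR^n$. After division by $M$ we assume $M=1$. The solution set $X_*$ is nonempty, and $f^*$ is given. Put $g_m=f-f^*$. Then
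\[
X_*=\{x\in Q: F(x)=0\},\qquad F(x):=\max\{0,g_1(x),\dots,g_m(x)\}.
\]
We call $F$ the residual. Our methods apply equally to any solvable system $g_1\le0,\dots,g_m\le0$ of such functions on $Q$.

\begin{fed}[{cf.~\cite{Lin,Abl,Src}}]
Problem \eqref{eq:prob} has a sharp minimum with condition number $\kappa\ge1$ if
\begin{equation}\label{eq:sharp}
\dist(x,X_*)\le\kappa F(x)\qquad\forall x\in Q.
\end{equation}
\end{fed}

A \emph{call} to the oracle is a pair $(i,x)$ with $x\in Q$. The answer, a fixed function of $(i,x)$, is the value $g_i(x)$ and a vector $\nabla g_i(x)$ such that
\[
\langle\nabla g_i(x),y-x\rangle\le0\quad\text{whenever } g_i(y)<g_i(x).
\]
This vector is nonzero unless $x$ minimizes $g_i$. For convex problems it is a subgradient. We write $\nu_i(x)=\nabla g_i(x)/\|\nabla g_i(x)\|$.

The \emph{complexity} of a task is the least $N$ such that some randomized method makes at most $N$ calls and succeeds with probability at least $2/3$. This is required for every problem of the class, in every dimension and for every admissible oracle. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

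\begin{lem}[{cf.~\cite[Lemma~1]{Src}}]\label{lem:polyak}
If $y\in Q$, $g_i(y)>0$ and $x_*\in X_*$, then
\[
\|\PrQ\{y-g_i(y)\nu_i(y)\}-x_*\|^2\le\|y-x_*\|^2-g_i(y)^2.
\]
\end{lem}
\begin{proof}
For $0\le t<g_i(y)$, the Lipschitz condition gives $g_i(x_*+t\nu_i(y))<g_i(y)$, so $\langle\nu_i(y),x_*+t\nu_i(y)-y\rangle\le0$. Hence $\langle\nu_i(y),y-x_*\rangle\ge g_i(y)$. Now expand the square and use that $\PrQ$ is nonexpansive.
\end{proof}

A \emph{step} on the $i$-th function from $z\in Q$ makes $1+k_i(z)$ calls. It returns a point $S_i(z)\in Q$ and a number $d_i(z)\ge0$ that measures the violation at $z$. We use two kinds of steps. Each comes with a function $\psi_i$, which is needed only in the analysis.
\begin{itemize}
\item \emph{Convex step}, for convex problems; here $h=0$. Put $d_i(z)=\psi_i(z)=\max\{g_i(z),0\}$ and $k_i(z)=0$. Put $S_i(z)=\PrQ\{z-g_i(z)\nu_i(z)\}$ if $g_i(z)>0$, and $S_i(z)=z$ otherwise.

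\item \emph{Quasiconvex step} with tolerance $h>0$. Start from $y=z$ and repeat $y\gets\PrQ\{y-g_i(y)\nu_i(y)\}$ while $g_i(y)>h$. Let $k_i(z)$ be the number of repetitions, and put
\[
d_i(z)=\|y-z\|,\qquad S_i(z)=\frac{y+z}{2},\qquad \psi_i(x)=\dist\big(x,\{u\in Q:g_i(u)\le h\}\big).
\]
\end{itemize}

\begin{lem}\label{lem:step}
For both steps, $\psi_i$ is convex and nonnegative, vanishes on $X_*$, and satisfies $g_i\le\psi_i+h$. For $z\in Q$ and $x_*\in X_*$ we have $\psi_i(z)\le d_i(z)$ and
\begin{equation}\label{eq:step}
\|S_i(z)-x_*\|^2\le\|z-x_*\|^2-\tfrac14d_i(z)^2-\tfrac12h^2k_i(z).
\end{equation}
\end{lem}
\begin{proof}
For the convex step everything follows from Lemma~\ref{lem:polyak}. For the quasiconvex step, $\psi_i$ is the distance to a convex set that contains $X_*$ and the final point $y$, and $g_i$ is $1$-Lipschitz. By Lemma~\ref{lem:polyak}, the loop ends and $\|y-x_*\|^2\le\|z-x_*\|^2-h^2k_i(z)$. It remains to use the identity
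\[
\big\|\tfrac{y+z}2-x_*\big\|^2=\tfrac12\|y-x_*\|^2+\tfrac12\|z-x_*\|^2-\tfrac14\|y-z\|^2.\qedhere
\]
\end{proof}

\section*{3. A subgradient method with a Polyak-type step and adaptive sampling of constraints for a prescribed accuracy}

The method works in rounds. In a round it makes $m$ steps on randomly drawn functions, and then inspects all the functions at one of the visited points. Each function has a reserve $b_i$, initially $1$, from which its normalized violations are subtracted. A function with a small reserve is drawn more often.

\begin{algorithm}[ht]
\caption{One round.}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE a point $z\in Q$ and reserves $b_1,\dots,b_m>0$.
\STATE $w_i\gets1+b_i^{-2}+m\,b_i^{-3}\big/\sum_jb_j^{-3}$ for all $i$; \quad $z_0\gets z$;
\FOR{$\ell=0,\dots,m-1$}
\STATE draw $i$ with probability $w_i/\sum_jw_j$ and put $z_{\ell+1}\gets S_i(z_\ell)$;
\ENDFOR
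\STATE $z\gets z_m$; \quad draw $a$ uniformly from $z_0,\dots,z_{m-1}$;
\STATE compute $d_i(a)$ for all $i$ and put $v\gets5\big(\sum_iw_id_i(a)^2\big)^{1/2}$;
\STATE \textbf{if} $v=0$ \textbf{then} stop the calling method with the output $a$;
\STATE $b_i\gets b_i+m^{-1/2}-d_i(a)/v$ for all $i$;
\RETURN $z$, $b$, $a$, $v$.
\end{algorithmic}
\end{algorithm}

If $v=0$, then $F(a)\le h$ by Lemma~\ref{lem:step}. The next lemma shows that the reserves are never exhausted. It holds for every outcome of the random choices.

\begin{lem}\label{lem:reserve}
Suppose that the reserves start from $b_i=1$ and are carried from round to round, while the starting points of the rounds are arbitrary. Then $b_i\ge m^{-1/2}$ and $\sum_ib_i^{-2}\le m$ at all times. If the first $t$ rounds return $(a_s,v_s)$, $s=1,\dots,t$, then
\begin{equation}\label{eq:reserve}
\sum_{s=1}^t\frac{\psi_i(a_s)}{v_s}\le B_t:=1+\frac t{\sqrt m}\qquad\forall i.
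\end{equation}
\end{lem}
\begin{proof}
Put $\gamma=m^{-1/2}$, $\delta_i=d_i(a)/v$ and $p_i=b_i^{-3}/\sum_jb_j^{-3}$. Since $25\sum_iw_i\delta_i^2=1$, we have
\begin{equation}\label{eq:two}
\delta_i\le\frac{b_i}5,\qquad \sum_ip_i\delta_i\le\Big(\sum_ip_i\delta_i^2\Big)^{1/2}\le\frac\gamma5.
\end{equation}
So the new reserve $b_i'=b_i+\gamma-\delta_i$ is at least $\gamma$. Write $b_i'=b_i(1-\theta_i)$. By induction $b_i\ge\gamma$, so $\theta_i=(\delta_i-\gamma)/b_i\in[-1,\frac15]$.

The convex function $(1-\theta)^{-2}-1$ is at most $3\theta$ on $[0,\frac15]$ and at most $\frac34\theta$ on $[-1,0]$. In both cases $(1-\theta_i)^{-2}-1\le(3\delta_i-\frac34\gamma)/b_i$. Together with \eqref{eq:two} this gives
\[
\sum_i(b_i')^{-2}-\sum_ib_i^{-2}\le\sum_ib_i^{-3}\big(3\delta_i-\tfrac34\gamma\big)\le\big(\tfrac35-\tfrac34\big)\gamma\sum_ib_i^{-3}<0.
\]
Finally, after $t$ rounds we have $0<b_i=B_t-\sum_{s\le t}d_i(a_s)/v_s$, and $\psi_i\le d_i$.
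\end{proof}

The normalizing factor $v$ is controlled by the progress of the iterate.

\begin{lem}\label{lem:progress}
In the setting of Lemma~\ref{lem:reserve}, fix $x_*\in X_*$ and consider one round. The distances $\|z_\ell-x_*\|$ do not increase. Put $\Delta=\|z_0-x_*\|^2-\|z_m-x_*\|^2$. Conditionally on the previous rounds,
\[
\E v^2\le300\,\E\Delta.
\]
The round makes $2m$ calls with convex steps, and at most $2m+8h^{-2}\E\Delta$ calls in expectation with quasiconvex steps.
\end{lem}
\begin{proof}
Monotonicity follows from \eqref{eq:step}. By Lemma~\ref{lem:reserve}, $\sum_jw_j\le3m$, so the index $i$ is drawn with probability at least $w_i/(3m)$. Sum \eqref{eq:step} over $\ell$. Since $a$ is uniform among $z_0,\dots,z_{m-1}$,
\[
\E\Delta\ge\frac13\,\E\sum_iw_i\Big(\frac14d_i(a)^2+\frac12h^2k_i(a)\Big).
\]
This gives the bound on $\E v^2$. Since $w_i\ge1$, it also shows that line~6 makes at most $m+6h^{-2}\E\Delta$ calls in expectation. By \eqref{eq:step}, the steps in line~3 make at most $m+2h^{-2}\Delta$ calls.
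\end{proof}

\begin{algorithm}[ht]
\caption{Method with adaptive sampling of constraints for a prescribed accuracy.}\label{alg:eps}
\begin{algorithmic}[1]
\REQUIRE $x^0\in Q$, $\eps>0$.
\STATE $z\gets x^0$, $b\gets(1,\dots,1)$, $h\gets\eps/2$, $t\gets0$;
\REPEAT
\STATE $t\gets t+1$; perform a round with quasiconvex steps, obtaining $(a_t,v_t)$;
\STATE $W\gets\sum_{s\le t}1/v_s$;
\UNTIL $B_t/W\le\eps/2$;
\RETURN $\bar x=W^{-1}\sum_{s\le t}a_s/v_s$.
\end{algorithmic}
\end{algorithm}

\begin{teo}\label{teo:eps}
Let the functions be quasiconvex and $1$-Lipschitz, and let $R=\dist(x^0,X_*)$. Algorithm~\ref{alg:eps} stops with probability one at a point of $Q$ with residual at most $\eps$. The expected number of calls is
\[
O\big(m+m(R/\eps)^{2/3}+(R/\eps)^2\big).
\]
\end{teo}
\begin{proof}
1) By the convexity of $\psi_i$ and \eqref{eq:reserve}, $g_i(\bar x)\le h+\psi_i(\bar x)\le h+B_t/W\le\eps$. If the method stops because $v=0$, the residual is at most $h$.

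2) If $R=0$, the method stops in the first round. Let $R>0$, let $x_*$ be the solution nearest to $x^0$, and let $\tau$ be the number of rounds. The quantities $\Delta$ of all rounds sum to at most $R^2$. By Lemma~\ref{lem:progress}, $V=\sum_{t\le\tau}v_t^2$ satisfies $\E V\le300R^2$, and the expected number of calls is at most $2m\,\E\tau+32R^2/\eps^2$.

Put $\bar v=\min\{\eps\sqrt m/4,\ (R^2\eps)^{1/3}\}$. Suppose that the method has not stopped after $t$ rounds, so that $W<2B_t/\eps$. The number of these rounds with $v_s\le\bar v$ is at most $\bar vW\le2\bar v/\eps+t/2$. The number of the others is at most $V/\bar v^2$. Hence $t\le4\bar v/\eps+2V/\bar v^2$, and
\[
\E\tau\le1+\frac{4\bar v}\eps+\frac{600R^2}{\bar v^2}=O\Big(1+\Big(\frac R\eps\Big)^{2/3}+\frac{R^2}{m\eps^2}\Big).\qedhere
\]
\end{proof}

The algorithm does not use $R$, and it can be run with $O(m+n)$ memory. As in \cite{Src}, linear convergence requires no knowledge of the sharpness parameter.

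\begin{cor}\label{cor:lin}
Suppose that \eqref{eq:sharp} holds, where $X_*$ need not be a single point. Put $\eps_k=2^{-k}F(x^0)$, and let $x^k$ be the output of Algorithm~\ref{alg:eps} started from $x^{k-1}$ with accuracy $\eps_k$. Then $\dist(x^k,X_*)\le\kappa\eps_k$, and each $x^k$ costs $O(m\kappa^{2/3}+\kappa^2)$ calls in expectation.
\end{cor}
\begin{proof}
Apply Theorem~\ref{teo:eps} with $R\le\kappa F(x^{k-1})\le2\kappa\eps_k$.
\end{proof}

For the problem considered in \cite{CJJS,Asi}, the optimal value is not needed either.

\begin{cor}\label{cor:max}
Let $g_1,\dots,g_m$ be quasiconvex and $1$-Lipschitz. Suppose that $\max_ig_i$ has a minimizer over $Q$ within a known distance $R$ of $x^0$, and let $\eps\le R$. Then an $\eps$-minimizer can be found with probability at least $3/4$ using $O(m(R/\eps)^{2/3}+(R/\eps)^2)$ calls.
\end{cor}
\begin{proof}
We maintain a lower bound $l$ on the minimum and a point $x$ with $\max_ig_i(x)\le l+\sigma$. Initially $x=x^0$, $\sigma=R$ and $l=\max_ig_i(x^0)-R$.

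In one stage, run Algorithm~\ref{alg:eps} from $x^0$ on the functions $g_i-l-\sigma/3$ with accuracy $\sigma/3$. Cut the run off at twice the bound of Theorem~\ref{teo:eps}, and check its output with $m$ calls. In the $j$-th stage from the end, make $j+2$ independent attempts. If one succeeds, replace $x$ by its output. Otherwise increase $l$ by $\sigma/3$. In both cases replace $\sigma$ by $2\sigma/3$, and stop when $\sigma\le\eps$.

The bound $l$ becomes invalid only if all attempts fail on a solvable system. By Markov's inequality this has total probability at most $\sum_{j\ge1}2^{-j-2}=1/4$. The cost of an attempt decreases geometrically in $j$, so the total cost has the order of the last stage.
\end{proof}

\begin{rem}
Suppose that only a value $\overline f\in[f^*,f^*+\delta]$ is known, and put $g_m=f-\overline f$. The points of $X_*$ still solve the system, and the residual decreases by at most $\delta$. Corollary~\ref{cor:lin} then gives $\dist(x^k,X_*)\le\kappa(\eps_k+\delta)$, at the same cost as long as $\eps_k\ge\delta$.
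\end{rem}

\begin{rem}
Some of the $g_i$ may instead be $\mu$-weakly convex, as in \cite{Src}, with a subgradient oracle. Suppose that $\mu R^2\le h$, and let $\mathcal B$ be the part of $Q$ within distance $R$ of $x_*$. On $\mathcal B$ we have $\langle\nabla g_i(y),y-x_*\rangle\ge g_i(y)-h$. For such a function, change the inner loop to
\[
y\gets\PrQ\{y-(g_i(y)-h)\nabla g_i(y)\}\quad\text{while } g_i(y)>2h.
\]
Let $\psi_i$ be the distance to the convex hull of $\{u\in\mathcal B:g_i(u)\le2h\}$. The function $g_i+\frac\mu2\|\cdot-x_*\|^2$ is convex, so $g_i\le3h$ on this hull. Thus Lemma~\ref{lem:step} holds on $\mathcal B$ with $g_i\le\psi_i+3h$, and Theorem~\ref{teo:eps} holds with residual $2\eps$. Corollary~\ref{cor:lin}, run with accuracies $\eps_k/2$, holds if $F(x^0)\le1/(8\mu\kappa^2)$.
\end{rem}

\section*{4. A subgradient method for problems with a sharp minimum that keeps the sampling weights between restarts}

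In this section $X_*=\{x_*\}$ and \eqref{eq:sharp} holds. Corollary~\ref{cor:lin} resets the reserves at every restart, and this loses information. If $K$ restarts share one set of reserves, then their errors, suitably rescaled, together violate no constraint by much. Sharpness then bounds the sum of the squares of these errors, which gains a factor $\sqrt K$.

\begin{algorithm}[ht]
\caption{One epoch of restarts with shared reserves.}\label{alg:sharp}
\begin{algorithmic}[1]
\REQUIRE $x^0\in Q$; integers $K,T\ge1$; $h>0$ (quasiconvex steps) or $h=0$ (convex steps).
\STATE $b\gets(1,\dots,1)$, \quad $B\gets1+KT/\sqrt m$;
\FOR{$j=1,\dots,K$}
\STATE $z\gets x^{j-1}$; perform $T$ rounds, obtaining $(a_{jt},v_{jt})$, $t=1,\dots,T$;
\STATE $W_j\gets\sum_t1/v_{jt}$, \quad $x^j\gets W_j^{-1}\sum_ta_{jt}/v_{jt}$;
\ENDFOR
\STATE $W\gets\sum_jW_j$;
\RETURN $\hat x=x^K$ if $hW\le B$, and $\hat x=W^{-1}\sum_jW_jx^j$ otherwise.
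\end{algorithmic}
\end{algorithm}

We analyze Algorithm~\ref{alg:sharp}. Put $r_j=\|x^j-x_*\|$. By Lemma~\ref{lem:progress}, $r_j\le r_{j-1}$. By the same lemma, the $j$-th restart makes at most $2mT+8r_0^2/h^2$ calls in expectation, where the second term is absent for convex steps.

If the method stops because $v=0$, its output has residual at most $h$. Otherwise \eqref{eq:reserve} and the convexity of $\psi_i$ give
\begin{equation}\label{eq:shared}
\sum_{j=1}^KW_j\psi_i(x^j)\le B\qquad\forall i.
\end{equation}
If $hW>B$, it follows that $F(\hat x)\le h+B/W\le2h$. In both of these cases $\|\hat x-x_*\|\le2\kappa h$.

It remains to consider the case where all $v_{jt}$ are positive and $hW\le B$. For $J\subset\{1,\dots,K\}$, the point
\[
y_J=x_*+\frac1W\sum_{j\in J}W_j(x^j-x_*)
\]
is a convex combination of $x_*$ and the points $x^j$. So it lies in $Q$. By \eqref{eq:shared} and $\psi_i(x_*)=0$, it satisfies $F(y_J)\le h+B/W\le2B/W$. Now \eqref{eq:sharp} gives
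\[
\Big\|\sum_{j\in J}W_j(x^j-x_*)\Big\|\le2\kappa B\qquad\forall J.
\]
Therefore $\|\sum_j\pm W_j(x^j-x_*)\|\le4\kappa B$ for every choice of signs. Averaging the square over all signs, we obtain
\begin{equation}\label{eq:squares}
\sum_{j=1}^KW_j^2r_j^2\le16\kappa^2B^2.
\end{equation}

Next we bound $W_j$ from below. Put $V_j=\sum_tv_{jt}^2$. H\"older's inequality gives $T\le V_j^{1/3}W_j^{2/3}$, that is, $W_j^2V_j\ge T^3$. Put $Z_j=V_j/(T^3r_{j-1}^2)$, with $Z_j=0$ if the $j$-th restart is not reached or $r_{j-1}=0$. By Lemma~\ref{lem:progress}, the expectation of $Z_j$ given the previous restarts is at most $300/T^3$. Hence $\E\prod_jZ_j\le(300/T^3)^K$.

In the case under consideration $r_{j-1}>0$ for all $j\le K$, because a round started at $x_*$ gives $v=0$. So $r_j^2\le(W_j^2r_j^2)\,Z_j\,r_{j-1}^2$. Multiply these inequalities, and apply \eqref{eq:squares} and the inequality of arithmetic and geometric means:
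\[
r_K^2\le r_0^2\Big(\frac{16\kappa^2B^2}K\Big)^K\prod_{j=1}^KZ_j.
\]
Taking expectations over all three cases, we arrive at the following result.

\begin{teo}\label{teo:epoch}
Let $X_*=\{x_*\}$ and let \eqref{eq:sharp} hold. The output of Algorithm~\ref{alg:sharp} satisfies
\[
\E\|\hat x-x_*\|^2\le\left(\frac{4800\,\kappa^2(1+KT/\sqrt m)^2}{KT^3}\right)^{K}\|x^0-x_*\|^2+4\kappa^2h^2.
\]
The expected number of calls is at most $2mKT+8K\|x^0-x_*\|^2/h^2$. For convex steps the second term is absent.
\end{teo}

Let $\mathcal C_{\rm c}(m,\kappa,L)$ and $\mathcal C_{\rm q}(m,\kappa,L)$ denote the complexity of finding $x\in Q$ with $\|x-x_*\|\le2^{-L}R$, for convex and quasiconvex problems respectively. Here $L$ is a positive integer, $X_*=\{x_*\}$, \eqref{eq:sharp} holds, $\|x^0-x_*\|\le R$, and the method knows $\kappa$ and $R$.

\begin{teo}\label{teo:upper}
For all $m,\kappa,L\ge1$, with $\Pi_{\rm c}$ and $\Pi_{\rm q}$ as in \eqref{eq:Pi},
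\[
\mathcal C_{\rm c}=O\big(mL(1+\Pi_{\rm c})\big),\qquad \mathcal C_{\rm q}=O\big(mL(1+\Pi_{\rm q})\big).
\]
\end{teo}
\begin{proof}
Fix an integer $K\le L$ and put
\[
T=\Big\lceil2\cdot10^5\big((\kappa^2/K)^{1/3}+K\kappa^2/m\big)\Big\rceil.
\]
Since $(1+KT/\sqrt m)^2\le2+2K^2T^2/m$, the fraction in Theorem~\ref{teo:epoch} is at most $1/8$.

Run epochs $e=0,1,\dots$, each from the output of the previous one. Put $R_e=2^{-eK}R$, and take $h=0$ in the convex case and $h=2^{-K}R_e/(4\kappa)$ in the quasiconvex case. Suppose that the expected squared distance to $x_*$ before epoch $e$ is at most $R_e^2$. Then after the epoch it is at most $(8^{-K}+4^{-K-1})R_e^2\le R_{e+1}^2$.

After $\lceil(L+2)/K\rceil\le4L/K$ epochs, the distance exceeds $2^{-L}R$ with probability at most $1/16$. The expected number of calls is
\[
O\Big(L\big[m+m(\kappa^2/K)^{1/3}+K\kappa^2\big]\Big),
\]
plus $O(L\,4^K\kappa^2)$ in the quasiconvex case. Cutting the method off at six times this bound adds at most $1/6$ to the failure probability.

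In the convex case take $K=\min\{L,\lceil m^{3/4}/\kappa\rceil\}$. Then $K\kappa^2\le m^{3/4}\kappa+\kappa^2$ and $m(\kappa^2/K)^{1/3}\le m(\kappa^2/L)^{1/3}+m^{3/4}\kappa$, as required.

In the quasiconvex case take $K=\min\{L,\lceil\Lambda/4\rceil\}$, so that $(\kappa^2/K)^{1/3}=O(\Pi_{\rm q})$. With $X=m\kappa^{-4/3}$ we have $4^K\le4\sqrt{2+X}=O(1+X\Lambda^{-1/3})$. Hence $4^K\kappa^2=O(\kappa^2+m\kappa^{2/3}\Lambda^{-1/3})=O(m\Pi_{\rm q})$.
\end{proof}

\begin{rem}
The two classes differ in the price of a long epoch. For convex functions a violation shrinks proportionally when a point is moved towards $x_*$, so all scales can be compared directly. For quasiconvex functions this fails, and the whole epoch is run with the tolerance of its last scale, which costs a factor $4^K$. The next section shows that the resulting loss cannot be avoided.
\end{rem}

\section*{5. Lower complexity bounds for randomized methods}

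\begin{teo}\label{teo:lower}
There is an absolute constant $c>0$ with the following property. Let $L\ge2$, and let $(\mathcal C,\Pi)$ be either $(\mathcal C_{\rm c},\Pi_{\rm c})$ or $(\mathcal C_{\rm q},\Pi_{\rm q})$. If $\Pi\ge6\cdot10^4$, then $\mathcal C\ge c\,mL\,\Pi$.
\end{teo}

In the hard problem, the solution has geometrically decreasing coordinates in a secret orthonormal system. There are two ways to uncover the next $2m$ of them. One can follow a chain, present in all the functions, that reveals one coordinate per call. Or one can find the single function that reveals the whole group. Both ways take about $m$ calls. The point of the construction is that the two kinds of constraints together can be much sharper than either kind alone.

By scaling we may assume $R=1$. Let $Q$ be the unit ball and $x^0=0$. For an integer $T\ge2$, chosen below, put
\[
q=2^{-1/(mT)},\qquad D=2mTL,\qquad \xi_l^*=\sqrt{1-q^2}\,q^{l-1}\quad(l=1,\dots,D).
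\]
Note that $1-q\ge1/(2mT)$ and $1-q^m\ge1/(2T)$. For orthonormal vectors $u_1,\dots,u_D\in\RR^n$ put $x_*=\sum_l\xi_l^*u_l\in Q$. For $x\in\RR^n$ write
\[
\xi_l=\langle u_l,x\rangle,\qquad \eta_l=\xi_l^*-\xi_l,\qquad x_\perp=x-\sum_l\xi_lu_l,
\]
with $\eta_l=0$ for $l\le0$. Let $\eta_{\le k}=(\eta_1,\dots,\eta_k)$.

We define the following functions of $x$, where $1\le k\le D$, $1\le s\le TL$, and $\beta\in(0,1)$ is a small number:
\begin{align*}
G_k&=\min_{e+y=\eta_{\le k}}\Big\{\|e\|+|e_k|+\sum_{l=1}^k|y_l-qy_{l-1}|\Big\}\quad(y_0=0), & G_0&=0,\\
H_s&=\Big(\sum_{l=2m(s-1)+1}^{2ms}(\eta_l-q^m\eta_{l-m})^2\Big)^{1/2},\\
E_k&=\min\big\{\|\eta_{\le k}\|,\ \xi_k^*/4+\beta\|\eta_{\le k}\|\big\}, & E_0&=\Big(\sum_l\max\{|\xi_l|-\xi_l^*,0\}^2\Big)^{1/2}.
\end{align*}
All of them are nonnegative, $2$-Lipschitz, and zero at $x_*$. The functions $G_k$, $H_s$ and $E_0$ are convex. For $k\ge1$, $E_k$ is a strictly increasing function of the convex function $\|\eta_{\le k}\|$, so it is quasiconvex. Extending an optimal $e$ for $G_{k-1}$ by $e_k=0$ shows that
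\begin{equation}\label{eq:chain}
G_k\le G_{k-1}+|\eta_k-q\eta_{k-1}|\qquad(k\ge2).
\end{equation}

\begin{lem}\label{lem:eb}
Suppose that $G_D$, $\|x_\perp\|$ and all $H_s$ are at most $\rho$ at a point $x$. Then
\begin{equation}\label{eq:eb1}
\|x-x_*\|\le5\rho\,\min\big\{\sqrt{mT},\ Tm^{1/4},\ \sqrt{T^3L}\big\}.
\end{equation}
If also $E_0,\dots,E_D\le\rho$ at $x$, then for every integer $J\ge1$
\begin{equation}\label{eq:eb2}
\|x-x_*\|\le12\rho\,\big(\sqrt{T^3J}+2^{-J}\sqrt{mT}\big).
\end{equation}
\end{lem}
\begin{proof}
We have $\|x-x_*\|\le\|\eta\|+\rho$. Split $\eta$ into $2TL$ consecutive groups $\eta^{(j)}\in\RR^m$, and put $\eta^{(0)}=0$. The bounds on $H_s$ give $\|\eta^{(j)}-q^m\eta^{(j-1)}\|\le\rho$, and therefore
\begin{equation}\label{eq:group}
\|\eta^{(j)}\|\le\rho/(1-q^m)\le2T\rho\qquad\forall j.
\end{equation}
So $\|\eta\|\le2T\rho\sqrt{2TL}$, which gives the third bound in \eqref{eq:eb1}.

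Let $\zeta_k\in\RR^D$ have the entries $q^{l-k}$ for $l\ge k$ and $0$ for $l<k$. Since $G_D\le\rho$, we can write
\[
\eta=e+\sum_kc_k\zeta_k,\qquad \|e\|\le\rho,\qquad \sum_k|c_k|\le\rho,
\]
where $c_k=y_k-qy_{k-1}$. As $\|\zeta_k\|^2\le1/(1-q)\le2mT$, this gives the first bound.

The norms of the groups of $\zeta_k$ sum to at most $\sqrt m\,(1+1/(1-q^m))\le3T\sqrt m$. By \eqref{eq:group}, $|\langle\eta,\zeta_k\rangle|\le6T^2\sqrt m\,\rho$. Taking the inner product of the decomposition with $\eta$, we get $\|\eta\|^2\le\rho\|\eta\|+6T^2\sqrt m\,\rho^2$. Hence $\|\eta\|\le\rho(1+\sqrt6\,Tm^{1/4})$, which gives the second bound.

For \eqref{eq:eb2}, let $k_0$ be the number of indices with $\xi_k^*>4\rho$. We treat three ranges of coordinates.
\begin{itemize}
\item If $k_0\ge1$, then $E_{k_0}\le\rho$ forces $\|\eta_{\le k_0}\|\le\rho$.
\item The next $mTJ$ coordinates meet at most $2TJ$ groups. By \eqref{eq:group}, this part of $\eta$ has norm at most $2T\rho\sqrt{2TJ}$.
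\item On the remaining coordinates, $\xi^*$ has norm at most $4\rho\,2^{-J}\sqrt{2mT}$. Since $|\eta_l|\le\max\{|\xi_l|-\xi_l^*,0\}+2\xi_l^*$ and $E_0\le\rho$, this part of $\eta$ has norm at most $\rho+8\rho\,2^{-J}\sqrt{2mT}$.
\end{itemize}
Adding the three parts and $\|x_\perp\|$ gives \eqref{eq:eb2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:lower}]
1) \emph{Choice of $T$.} Let $\Pi^*$ be the largest of the three terms of $\Pi$ in \eqref{eq:Pi}, and put $T=\lfloor10^{-4}\Pi^*\rfloor\ge2$. If $\Pi^*$ is $\kappa^2/m$, $\kappa/m^{1/4}$ or $(\kappa^2/L)^{1/3}$, then the right-hand side of \eqref{eq:eb1} is at most $\kappa\rho/6$. In these cases we build a convex problem, which belongs to both classes.

Otherwise $\Pi^*=(\kappa^2/\Lambda)^{1/3}$, and we build a quasiconvex problem. Take $J=\lceil\Lambda\rceil\le2\Lambda$ and $X=m\kappa^{-4/3}$. Then $T^3J\le2\cdot10^{-12}\kappa^2$, $mT\le10^{-4}X\kappa^2$ and $2^{-J}\le1/(2+X)$. So the right-hand side of \eqref{eq:eb2} is at most $\kappa\rho/6$. In all cases it follows that $\kappa\ge30$.

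\medskip
2) \emph{The hard problem.} Fix indices $i_1,\dots,i_{TL}\in\{1,\dots,m\}$. Put $\beta'=3D\beta$ and
\begin{align*}
g_i^0&=\max\big\{G_0,\dots,G_D,\ \|x_\perp\|,\ H_s\ (s: i_s=i)\big\},\\
P_k(x)&=\max\big\{\langle p,x\rangle:\ \|p\|\le1,\ |\langle p,u_l\rangle|\le\beta\ \text{for } l\le k\big\}.
\end{align*}
Then $P_D(x)\ge\|x_\perp\|$ and $P_D(x_*)\le\beta\sqrt D<\beta'$. Let $3g_i$ be the maximum of the following pieces:
\begin{itemize}
\item[(a)] $G_k-3k\beta-\beta'$ for $0\le k\le D$;
\item[(b)] $P_D-\beta'$;
\item[(c)] $H_s-2\beta'$ for all $s$ with $i_s=i$;
\item[(d)] $g_i^0-3\eta_D/\kappa$;
\item[(e)] $E_k$ for $0\le k\le D$, in the quasiconvex problem only.
\end{itemize}
Pieces (a)--(c) are versions of the parts of $g_i^0$ that ignore small coordinates. Piece (d) restores exact sharpness.

Each $g_i$ is $1$-Lipschitz and vanishes at $x_*$. It is convex without the pieces (e) and quasiconvex with them. By (d), (e), Lemma~\ref{lem:eb} and step~1,
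\[
3F(x)\ge\frac6\kappa\|x-x_*\|-\frac3\kappa\|x-x_*\|.
\]
So $X_*=\{x_*\}$ and \eqref{eq:sharp} holds. We take $f=g_m$, for which $f^*=0$.

The oracle finds the first active piece in a fixed order and returns one third of its subgradient of least norm. For $E_k$ with $k\ge1$ it uses the subgradient of $\|\eta_{\le k}\|$. This oracle is admissible.

Now let $(u_l)$ be a uniformly random orthonormal system, and let the $i_s$ be uniform and independent of each other and of $(u_l)$. Put $s_0=\lfloor T(L-1)/2\rfloor\ge TL/8$. We show that every deterministic method with at most $N=\lfloor ms_0/10\rfloor$ calls succeeds with probability less than $2/3$, provided $\beta$ is small and $n$ is large. By averaging over the random choices of a method, this proves the theorem.

\medskip
3) \emph{A simulated oracle.} The simulation runs in phases $s=1,2,\dots$ and keeps a counter $k$, which equals $2m(s-1)$ at the start of phase $s$. Suppose that it receives a call $(i,x)$. If $i=i_s$, or if this is the $m$-th call of the phase, it sets $k=2ms$ and ends the phase. Otherwise it increases $k$ by one. It then answers by the rule above, with the following changes:
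\begin{itemize}
\item in (a) and (e) it keeps only the pieces with index at most $k$, and it truncates the sum in $E_0$ to $l\le k$;
\item in (b) it uses $P_k$ in place of $P_D$;
\item in (c) it keeps only the pieces whose phases have ended;
\item it drops (d).
\end{itemize}
The answer depends on the system $(u_l)$ only through $u_1,\dots,u_k$.

Let $k^-<k$ be the counter before the call, and let $p$ be the maximizer of least norm in $P_k(x)$. We say that the call is \emph{regular} if
\[
|\langle u_l,x\rangle|\le\beta\quad(l>k^-),\qquad |\langle u_l,p\rangle|\le\beta\quad(l>k).
\]
The output of the method is regular if the first condition holds for it, with the final value of the counter.

Given the indices $i_s$ and the vectors used so far, each remaining $u_l$ is uniform on a sphere in a subspace of dimension at least $n-D$. So its squared inner product with an already determined vector of the unit ball has expectation at most $1/(n-D)$. By Chebyshev's inequality, in the simulation all calls and the output are regular, except with probability $(2N+1)D/((n-D)\beta^2)$. This is at most $1/10$ for large $n$.

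We claim that, for small $\beta$, the true and simulated answers to a regular call in phase $s$ coincide. We check the pieces in turn.
\begin{itemize}
\item[(a)] For $l>k$ we have $|\eta_l-q\eta_{l-1}|=|\xi_l-q\xi_{l-1}|\le2\beta$. By \eqref{eq:chain}, the dropped pieces are strictly below the piece with index $k$.
\item[(b)] The vector $p$ is feasible for $P_D(x)$. So $P_D(x)=P_k(x)$, and $p$ is the subgradient of least norm of both functions.
\item[(c)] A dropped piece of $g_i$ has an index $s'>s$. It involves only coordinates $l>2m(s-1)+m>k^-$. Hence $H_{s'}\le2\beta\sqrt{2m}<\beta'$, and the piece is strictly below $-\beta'$, which is the piece (a) with index $0$.
\item[(d)] The maximum of the pieces (a)--(c) is at least $g_i^0-2\beta'$. Since $D>k^-$, we have $3\eta_D/\kappa\ge3(\xi_D^*-\beta)/\kappa>2\beta'$ for small $\beta$. So (d) is not active.
\item[(e)] We have $\|\eta_{\le k}\|\ge\xi_k^*-\beta$, so $E_k\ge\xi_k^*/4$. For $l>k$ we have $\|\eta_{\le l}\|\le2$, so $E_l\le\xi_l^*/4+2\beta<\xi_k^*/4$ for small $\beta$. The terms of $E_0$ with $l>k$ vanish near $x$, because $\beta<\xi_l^*$.
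\end{itemize}
This proves the claim. Thus the true run and the simulated run coincide and have a regular output, except with probability $1/10$.

\medskip
4) \emph{Counting the phases.} Continue the simulated run with arbitrary calls until $s_0$ phases have ended. Let $\ell_s\le m$ be the number of calls in phase $s$. Before the phase ends, its answers do not depend on $i_s$. So $\mathbb P(\ell_s\le j)\le j/m$, and $\E(m-\ell_s)\le m/2$. By Markov's inequality,
\[
\mathbb P\Big(\sum_{s\le s_0}\ell_s\le N\Big)\le\mathbb P\Big(\sum_{s\le s_0}(m-\ell_s)\ge0.9\,ms_0\Big)\le\frac59.
\]
Outside this event, the counter after $N$ calls satisfies $k\le2ms_0\le mT(L-1)$. A regular output $x$ then has, for small $\beta$,
\[
\|x-x_*\|\ge(q^{2k}-q^{2D})^{1/2}-\beta\sqrt D\ge\sqrt3\cdot2^{-L}-\beta\sqrt D>2^{-L}.
\]
So the method succeeds with probability at most $\frac59+\frac1{10}<\frac23$. Therefore $\mathcal C>ms_0/10\ge mTL/80$, and $T\ge10^{-4}\,\Pi/6$.
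\end{proof}

\begin{cor}\label{cor:exact}
There is an absolute constant $C$ such that the following statements hold.

1) If $2\le L\le\kappa^2/C$, then
\begin{align*}
\mathcal C_{\rm c}&=\Theta\Big(\kappa^2L+m^{3/4}\kappa L+m(\kappa L)^{2/3}\Big),\\
\mathcal C_{\rm q}&=\Theta\Big(\kappa^2L+\frac{m\kappa^{2/3}L}{\log^{1/3}(2+m\kappa^{-4/3})}+m(\kappa L)^{2/3}\Big).
\end{align*}
If $m\le\kappa^4/C$, both formulas hold for all $L\ge2$.

2) Let $\dist(x^0,X_*)\le R$ and $R/\eps\ge C$, with no assumption of sharpness. The complexity of finding a point with residual at most $\eps$ is $\Theta(m(R/\eps)^{2/3}+(R/\eps)^2)$, for both convex and quasiconvex problems.
\end{cor}
\begin{proof}
Under either condition in 1), both $\Pi_{\rm c}$ and $\Pi_{\rm q}$ exceed $6\cdot10^4$ if $C$ is large. So Theorems~\ref{teo:upper} and~\ref{teo:lower} apply.

In 2), the upper bound follows from Theorem~\ref{teo:eps} and Markov's inequality. For the lower bound take $L=2$ and $\kappa=R/(4\eps)$ in Theorem~\ref{teo:lower}. By \eqref{eq:sharp}, a point with residual at most $\eps$ is within $R/4$ of $x_*$.
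\end{proof}

\begin{rem}
For $m\le\kappa^{4/3}$, both formulas in Corollary~\ref{cor:exact} reduce to $\kappa^2L$. Up to this many constraints therefore cost no more than a single function. For convex problems, the term $m^{3/4}\kappa L$ dominates when $\kappa^{4/3}\le m\le(\kappa L)^{4/3}$. For larger $m$, the number of calls per function is $(\kappa L)^{2/3}$, which is sublinear in the number of correct digits.
\end{rem}

\section*{6. Conclusion}

We have found the randomized complexity of Lipschitz problems with many convex or quasiconvex inequality constraints, in the setting where the Polyak step applies. Without a sharp minimum the two classes have the same complexity, and a simple method with adaptive sampling attains it. With a sharp minimum they separate, and in both classes the optimal method carries its sampling weights across restarts. The results are theoretical: we report no experiments and have not optimized the constants.

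Three limitations remain. First, apart from Corollary~\ref{cor:max}, the methods need $f^*$ or an estimate of it. Second, Algorithm~\ref{alg:sharp} needs a unique solution and is tuned using $\kappa$. For a general solution set we have only Corollary~\ref{cor:lin}; for $L\ge\log_2\kappa$, and in the range of Theorem~\ref{teo:lower}, it is within a factor $O(\Lambda^{1/3})$ of the optimum for quasiconvex problems. Third, we do not determine the complexity when $\Pi$ is below a constant, which requires both $L\gtrsim\kappa^2$ and $m\gtrsim\kappa^4$.

\end{document}
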